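# The Exact Approximation Ratio of Greedy Sensor Array Design on an Unobstructed Aperture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider placing $N$ sensors on a line to maximize the mutual information between their noisy readings and a far-field scene with independent Gaussian Fourier coefficients. Shulkind, Jegelka and Wornell used submodularity to show that greedy placement collects a fraction $1-1/e$ of the optimum. We determine the exact worst-case fraction when the aperture is unobstructed, meaning that it contains the half-wavelength positions of the $N$ strongest coefficients. Positions may be repeated, or, on an interval aperture, chosen without repetition from a grid whose spacing tends to zero.

The fraction is an explicit constant $\rho=0.9614\ldots$. The guarantee holds for every such prior, every noise level and every $N$. It cannot be improved: for an alternating prior, an array of sensor pairs beats the greedy array by a factor tending to $1/\rho$. The same constant is the worst-case price of confining sensors to the half-wavelength lattice. Further examples show that the ratio can fall below $0.841$ on a short aperture, and that the known factor $1/2$ for greedy design under matroid constraints is tight.

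## I. Introduction

Antenna and microphone arrays are commonly built with half-wavelength spacing. When a statistical description of the scene is available, the geometry can be adapted to it. Shulkind, Jegelka and Wornell [1] posed this as the maximization of a mutual information and proposed adding sensors greedily. Their objective is monotone and submodular, so the greedy array achieves $1-1/e\approx0.632$ of the optimum [2], and $1/2$ under a matroid constraint [3]. They also showed that, for symmetric decreasing priors at high Signal to Noise Ratio (SNR), the greedy array is the uniform half-wavelength array.

The factor $1-1/e$ is the best that efficient algorithms can achieve for general submodular functions unless P=NP [4]. That fact says little about the far-field model. Refinements based on curvature [5], [6] explain the success of greedy selection for some Gaussian kernels [7], but they revert to $1-1/e$ as the grid of candidate positions is refined. Recent analyses of greedy D-optimal design also use the constant $1-1/e$ [8]. To our knowledge no better constant has been published for the model of [1].

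Other work treats measurements that are less constrained than point sensors. When the measurement vectors are arbitrary unit vectors, the optimal design is given by water-filling [9], [10]. Water-filling also gives the capacity of nonuniform sampling when analog preprocessing is allowed [11]. These results bound what an array can achieve, but do not say when an array of point sensors meets the bound.

In this paper we find the exact worst-case ratio of the greedy algorithm on unobstructed apertures, allowing repeated positions or passing to the limit of a fine grid. These apertures include the whole line and the aperture used in the experiments of [1]. The ratio is $\rho=0.9614\ldots$.

The extremal example is a periodic array of sensor pairs that meets the water-filling bound asymptotically. The matching guarantee does not follow from water-filling, because general unit vectors can beat the greedy design by more than $1/\rho$. We prove a water-filling inequality with a remainder term, and use the shape of the sinc kernel to bound the remainder from below, one half-wavelength cell at a time.

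Section II states the model. Section III proves the main theorem. Section IV treats short apertures and matroid constraints, and Section V gives numerical examples. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Observation Model

We use the model of [1]. The scene has independent Fourier coefficients $\beta_m\sim\mathcal{CN}(0,\sigma_m^2)$, $m\in\mathbb Z$, with $0<\sum_m\sigma_m^2<\infty$. Variances may vanish, so truncated models are included. A sensor at position $x$ reads
$$\sum_m\operatorname{sinc}(m+2x/\lambda)\,\beta_m+w,\qquad \operatorname{sinc}u=\frac{\sin\pi u}{\pi u}.$$
The noise $w\sim\mathcal{CN}(0,\sigma_w^2)$ is independent across sensors and of the scene, and $\sigma_w^2>0$.

We measure position by $t=-2x/\lambda$, so the half-wavelength lattice is $\mathbb Z$. Put
$$k_t=(\operatorname{sinc}(t-m))_{m\in\mathbb Z},\qquad a_m=\sigma_w^2/\sigma_m^2\in(0,\infty].$$
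Each $k_t$ is a unit vector, and for integer $t$ it is a coordinate vector. We call $m$ a *mode*. Modes with smaller $a_m$ are *stronger*.

For a design $\mathcal S=(t_1,\dots,t_N)$, let $K$ have columns $k_{t_j}$ and let $D=\operatorname{diag}(1/a_m)$. The mutual information between scene and readings, in nats, is
$$G(\mathcal S)=\log\det(I_N+K^\top DK).$$

### B. Designs and Apertures

Positions may be repeated unless we say otherwise. Let $G^\star$ be the supremum of $G$ over all $N$-sensor designs on the real line. The greedy algorithm on an aperture $\mathcal A\subseteq\mathbb R$ adds, $N$ times, a point of $\mathcal A$ that increases $G$ the most. Ties are broken arbitrarily.

**Definition II.1.** An aperture $\mathcal A$ is *unobstructed* if it contains a set $\mathcal M$ of $N$ integers such that $a_m\le a_{m'}$ for all $m\in\mathcal M$ and $m'\in\mathbb Z\setminus\mathcal M$.

The whole line is always unobstructed. For a symmetric decreasing prior, so is any centered interval that holds $N$ lattice points.

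## III. Array Design on an Unobstructed Aperture

Throughout we write
$$g(u)=\log(1+1/u),\qquad \phi(u)=u-1-\log u\ge0 .$$

### A. The Greedy Solution

The first lemma extends the high-SNR argument of [1] to all noise levels and priors. Its last assertion is the usual marginal allocation principle [12].

**Lemma III.1.** *On an unobstructed aperture the greedy algorithm places every sensor at an integer. Its value $G^{\rm gr}$ is the sum of the $N$ largest of the numbers $g(a_m+n)$, $m\in\mathbb Z$, $n\in\{0,1,2,\dots\}$. No design on the integers has a larger value.*

*Proof.* Suppose the sensors placed so far lie on integers, with $n_m$ of them at $m$. The posterior coefficients are independent, with variances $\sigma_w^2/(a_m+n_m)$. A new sensor at $t$ therefore gains
$$\log\Big(1+\sum_m\frac{\operatorname{sinc}^2(t-m)}{a_m+n_m}\Big).$$
The weights $\operatorname{sinc}^2(t-m)$ sum to one, and they are all positive if $t\notin\mathbb Z$. Also $1/(a_m+n_m)\to0$ as $|m|\to\infty$. Hence the maximizers over $\mathbb R$ are exactly the integers that minimize $a_m+n_m$. Some point of $\mathcal M$ is still empty, so one of these maximizers lies in $\mathcal M$.

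Any design on the integers has value $\sum_m\sum_{n<n_m}g(a_m+n)$. The remaining claims follow because $g$ is decreasing. ∎

The algorithm in [1] works on a grid and never repeats a position. This makes no difference in the limit.

**Lemma III.2.** *Fix the prior, the noise level and $N$. Let $\mathcal A$ be an unobstructed closed interval of positive length, possibly unbounded. The value of the greedy algorithm without repetition on a grid of spacing $\delta$ filling $\mathcal A$ tends to $G^{\rm gr}$ as $\delta\to0$.*

*Proof.* See Appendix A. ∎

### B. The Approximation Ratio

Define
$$\eta=\max_{a>0}\ \frac{-\log\big(1-(2a+3)^{-2}\big)}{\log(1+2/a)},\qquad \rho=\frac1{1+\eta}.\tag{1}$$
The quotient tends to zero at both ends of the range, so the maximum exists. Numerically it occurs near $a=0.4585$, with $\eta=0.040133\ldots$ and $\rho=0.96141\ldots$. The proof of the theorem uses only (1) and the bounds $0.04<\eta<0.05$, which are shown in Appendix C.

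**Theorem III.1.**

*(a) For every prior of Section II-A, every noise level, every $N$ and every unobstructed aperture, $G^{\rm gr}\ge\rho\,G^\star$.*

*(b) For every $\epsilon>0$ there are an instance with an unobstructed interval aperture and a design $\mathcal S$ of $N$ distinct points in that aperture such that $G^{\rm gr}\le(\rho+\epsilon)\,G(\mathcal S)$.*

By Lemma III.1, the theorem also settles the cost of the coarsest natural discretization.

**Corollary III.1.** *With repetitions allowed, the infimum over all priors, noise levels and $N$ of the ratio between the best value on the half-wavelength lattice and $G^\star$ equals $\rho$.*

### C. Design Example: The Paired Array

We prove part (b). Let $a$ attain the maximum in (1). Take $N=2L$, $W=\{0,\dots,2L-1\}$ and $\mathcal A=[-1,2L]$. Set
$$a_m=\begin{cases}a,& m\in W\text{ even},\\ a+1,& m\in W\text{ odd},\\ \infty,& m\notin W.\end{cases}$$
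Lemma III.1 gives
$$G^{\rm gr}=Lg(a)+Lg(a+1)=L\log(1+2/a).$$
This is the value of the uniform array on $W$. That array is exactly what the greedy algorithm without repetition returns on any grid containing $W$.

We compare it with $\mathcal S=\{2j\pm\frac13:0\le j<L\}$. Physically, these are pairs of sensors $\lambda/3$ apart, repeated with period $\lambda$. Such patterns are classical in recurrent nonuniform sampling [13].

Let $\Lambda=2\mathbb Z\pm\frac13$ and $f(t)=\operatorname{sinc}(t-m)\operatorname{sinc}(t-m')$. The Fourier transform $\hat f$ is continuous and vanishes outside $(-1,1)$. Poisson summation gives
$$\sum_{t\in\Lambda}f(t)=\hat f(0)+\tfrac12\big[\hat f(\tfrac12)+\hat f(-\tfrac12)\big]=\tfrac12\int f+\sum_{j\in\mathbb Z}f(2j).$$
Hence $\sum_{t\in\Lambda}k_tk_t^\top$ is diagonal, with entries $\frac32$ at even modes and $\frac12$ at odd modes.

Restrict all matrices to the modes in $W$. Then
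$$X:=\operatorname{diag}(a_m)+\sum_{t\in\mathcal S}k_tk_t^\top=(a+\tfrac32)I-R,\qquad R=\sum_{t\in\Lambda\setminus\mathcal S}k_tk_t^\top\succeq0 .$$
The bound $\operatorname{sinc}^2u\le u^{-2}$ gives $\operatorname{tr}R=O(\log L)$. Since $X\succeq aI$, concavity of $\log\det$ gives $\log\det(X+R)-\log\det X\le\operatorname{tr}R/a$. Therefore
$$G(\mathcal S)=\log\det X-\sum_{m\in W}\log a_m\ge L\log\frac{(a+3/2)^2}{a(a+1)}-O(\log L).$$
Finally,
$$\log\frac{(a+3/2)^2}{a(a+1)}=\log(1+2/a)-\log\big(1-(2a+3)^{-2}\big)=(1+\eta)\log(1+2/a).$$
Letting $L\to\infty$ proves (b). ∎

### D. Water-Filling With a Remainder

For part (a) we need an upper bound on the value of an arbitrary design. Fix numbers $\mu>\nu>0$ and put
$$r=1-\frac\nu\mu,\qquad b_m=\min(a_m,\nu),\qquad q_m=\frac1{\mu-b_m},$$
$$Y=K^\top\operatorname{diag}(q_m)K,\qquad B=(1-r)I_N+rY .$$

**Lemma III.3.** *Every design satisfies*
$$G(\mathcal S)\le N\Big[\frac1\mu+\phi\Big(\frac\nu\mu\Big)\Big]+\sum_m\Big[\phi\Big(\frac{b_m}\mu\Big)-\phi\Big(\frac\nu\mu\Big)\Big]-\operatorname{tr}\phi(B).$$

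*Proof.* See Appendix B. ∎

The sum has finitely many nonzero terms. Without the last term, the lemma is a dual form of the water-filling bound for $N$ unit vectors [9], [10], with water level $\mu$. The last term is nonnegative and vanishes only when $Y=I_N$.

### E. Proof of the Guarantee

From now on let $\nu$ be the $N$th smallest of the numbers $a_m+n$, counted with multiplicity. By Lemma III.1,
$$G^{\rm gr}=Ng(\nu)+\sum_mh(a_m),\qquad h(a)=\sum_{n\ge0}\big[g(a+n)-g(\nu)\big]_+ .$$
Define
$$F(u)=\eta g(u)-\phi\Big(\frac{u+1}\mu\Big),\qquad \Delta=-F(\nu),$$
$$s(a)=(1+\eta)h(a)-\phi\Big(\frac{\min(a,\nu)}\mu\Big)+\phi\Big(\frac\nu\mu\Big).$$
We use the identity
$$\phi\Big(\frac{u+1}\mu\Big)-\phi\Big(\frac u\mu\Big)=\frac1\mu-g(u).\tag{2}$$
Together with Lemma III.3, it gives
$$(1+\eta)G^{\rm gr}-G(\mathcal S)\ \ge\ \sum_ms(a_m)+\operatorname{tr}\phi(B)-N\Delta.\tag{3}$$
Thus each sensor creates a deficit $\Delta$, and each mode supplies a surplus $s(a_m)$. We must choose $\mu$ so that the surpluses and the remainder cover the deficits. For small $\nu$ the remainder is not needed.

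**Lemma III.4.** *If $\nu\le7/6$ and $\mu=7/4$, then $\sum_ms(a_m)\ge N\Delta$.*

*Proof.* See Appendix C. ∎

For $\nu\ge7/6$ we take $\mu=\nu+\frac12$. Then $r=1/(2\nu+1)\le0.3$ and $1/\mu=2r$. Write $\Delta_+=\max(\Delta,0)$.

**Lemma III.5.** *If $\nu\ge7/6$ and $\mu=\nu+\frac12$, then:*

*(i) $\Delta_+\le r^2(0.12+0.095r)<0.15r^2$;*

*(ii) $s(\nu-x)\ge2r^2(0.84x-0.77x^2)$ for $0\le x\le\frac14$;*

*(iii) $s(\nu-x)\ge2\Delta_+$ for $\frac14\le x<\nu$.*

*In particular, $s\ge0$ everywhere.*

*Proof.* See Appendix D. ∎

Part (iii) says that a sufficiently strong mode pays for two sensors. The definition of $\eta$ is what makes this true. The next lemma shows that the remainder covers whatever the modes do not. It is the only step of the upper bound that uses the shape of the sinc kernel.

**Lemma III.6.** *If $\nu\ge7/6$ and $\mu=\nu+\frac12$, then every design satisfies*
$$\sum_ms(a_m)+\operatorname{tr}\phi(B)\ge N\Delta_+ .$$

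*Proof.* See Appendix E. ∎

By Lemmas III.4 and III.6, the right side of (3) is nonnegative for a suitable $\mu$. This proves Theorem III.1(a). ∎

## IV. Array Design With Placement Constraints

Theorem III.1 fails without the assumption on the aperture, and it fails under matroid constraints.

**Theorem IV.1.**

*(a) There is an instance with $N=2$ and an interval aperture on which the greedy algorithm achieves less than $0.841$ of the optimum over that aperture.*

*(b) Under a partition matroid with two adjacent intervals of capacity one, the greedy ratio can be arbitrarily close to $1/2$, even when the union of the intervals is unobstructed.*

*Proof.* (a) Take $\mathcal A=[-\frac14,\frac14]$. Let $a_m=1/10$ for $|m|\le M$ and $a_m=\infty$ otherwise. The first greedy sensor is at $0$. As $M\to\infty$, the value of two sensors in $\mathcal A$ at distance $d$ tends uniformly to $\log(121-100\operatorname{sinc}^2d)$. The greedy algorithm can reach only $d=\frac14$, while $d=\frac12$ is feasible. The ratio tends to
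$$\frac{\log(121-800/\pi^2)}{\log(121-400/\pi^2)}=0.8403\ldots$$

(b) Take the intervals $[-\epsilon,0)$ and $[0,1]$. Let $a_0=a$, $a_1=2a$, and let all other $a_m$ be infinite. The greedy algorithm chooses $0$ and must then use the first interval. As $\epsilon\to0$, its value tends to $\log(1+2/a)$, while the value of $\{-\epsilon,1\}$ tends to $g(a)+g(2a)$. The ratio of these limits tends to $1/2$ as $a\to0$. ∎

## V. Numerical Examples

*Symmetric decreasing priors.* The extremal prior of Section III-C oscillates, but restricting to monotone priors can raise the constant only slightly. Take $N=2$, $a_0=\frac12$, $a_m=\frac32$ for $1\le|m|\le M$, and $a_m=\infty$ otherwise. Then $G^{\rm gr}=\log5$. As $M\to\infty$, the value of the design $\{\pm\frac14\}$ tends to
$$\log\Big[\Big(\frac53+\frac4{3\pi}+\frac{64}{3\pi^2}\Big)\Big(\frac53-\frac4{3\pi}\Big)\Big]=1.6644\ldots$$
So the worst-case ratio over symmetric nonincreasing priors on unobstructed apertures lies between $\rho$ and $0.967$.

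*The remainder is needed.* Take five modes with $(a_m)=(0.4,0.4,1.4,1.4,1.4)$ and $N=5$. Then $G^{\rm gr}=2\log\frac72+3\log\frac{12}7$. Let $P=\operatorname{diag}(1.6,1.6,0.6,0.6,0.6)$, and multiply the unitary DFT matrix on the left by $P^{1/2}$. Its columns are then unit vectors whose outer products sum to $P$. As measurement vectors they yield $2\log5+3\log\frac{10}7$, and the ratio is $0.9612\ldots<\rho$. No upper bound valid for all unit vectors can therefore prove Theorem III.1(a).

*The experiment of [1].* That experiment has $N=11$, the aperture $|t|\le7$ and a symmetric decreasing prior, so the aperture is unobstructed. At 5 dB the reported design has value $12.54$, and the optimum is bounded there by $17.45$. Lemma III.1 gives $G^{\rm gr}<12.56$, so Theorem III.1 lowers this bound to $13.07$.

## VI. Concluding Remarks

On unobstructed apertures, the $1-1/e$ guarantee for greedy array design improves to $\rho=0.9614\ldots$ and no further. For the algorithm without repetition, the improved guarantee holds in the limit of a fine grid, and we give no rate for this limit. We have not determined the exact constant for obstructed apertures, for monotone priors or for planar arrays.

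## Appendix A. Proof of Lemma III.2

Given a design $\mathcal S$, a new sensor at $t$ gains $\log(1+k_t^\top C_{\mathcal S}k_t)$, where
$$C_{\mathcal S}=D-DK(I+K^\top DK)^{-1}K^\top D .$$
The operator $C_{\mathcal S}$ is norm-continuous in the sensor positions, and $\|k_t\|=1$. So if designs converge, their gain functions converge uniformly in $t$. Each gain function is continuous and tends to zero at infinity.

Take any sequence $\delta\to0$. Suppose that along a subsequence the first $i<N$ choices converge to the first $i$ choices of a greedy run on $\mathcal A$. The unused grid points become dense in $\mathcal A$, and the limiting gain has a positive maximum. Hence the next choices are bounded, and each of their limit points maximizes the limiting gain over $\mathcal A$.

By induction, a further subsequence of the designs converges to a full greedy run on $\mathcal A$. Every such run has value $G^{\rm gr}$ by Lemma III.1. ∎

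## Appendix B. Proof of Lemma III.3

First keep only $d\ge N$ modes, including all those with $a_m<\nu$, and define $G$, $Y$ and $B$ from the truncated $K$. The lemma follows by letting the set of modes increase to $\mathbb Z$.

Put $A=KK^\top$, so that $\operatorname{tr}A\le N$, and put $X=(\operatorname{diag}(b_m)+A)/\mu$. Replacing $a_m$ by $b_m$ can only increase $G$. Since $\log\det X=\operatorname{tr}(X-I)-\operatorname{tr}\phi(X)$,
$$G(\mathcal S)\le\log\det X-\sum_m\log\frac{b_m}\mu\le\frac N\mu+\sum_m\phi\Big(\frac{b_m}\mu\Big)-\operatorname{tr}\phi(X).\tag{4}$$

Let $Q=\operatorname{diag}(q_m)$, $\tilde A=Q^{1/2}AQ^{1/2}$ and $Z=(\mu Q)^{-1}$. Then $Z\succeq rI$ and
$$X-I=Z^{1/2}(\tilde A-I)Z^{1/2}.$$
We use Ostrowski's theorem [14, Thm. 4.5.9]: if $H$ is Hermitian and $Z\succ0$, the $i$th eigenvalue of $Z^{1/2}HZ^{1/2}$ is the $i$th eigenvalue of $H$ times a factor in $[\lambda_{\min}(Z),\lambda_{\max}(Z)]$. Here each factor is at least $r$. The function $\phi(1+\xi)$ increases as $\xi$ moves away from $0$ in either direction, so
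$$\operatorname{tr}\phi(X)\ge\operatorname{tr}\phi\big(I+r(\tilde A-I)\big).$$
The eigenvalues of $\tilde A$ are those of $Y$ together with $d-N$ zeros. The right side therefore equals $\operatorname{tr}\phi(B)+(d-N)\phi(\nu/\mu)$. Substituting into (4) proves the lemma. ∎

## Appendix C. Proof of Lemma III.4

We first record three facts that are also used in Appendix D.

*Bounds on $\eta$.* Taking $a=\frac12$ in (1) gives $\eta\ge\log(16/15)/\log5>0.04$.

For the upper bound put $z=1/(a+1)\in(0,1)$. The numerator in (1) is at most $z^2/(4(1+z))$. The denominator is $\log\frac{1+z}{1-z}\ge2z(1+z^2/3)$. Their quotient is at most
$$\frac1{8\,(1+1/z+z/3+z^2/3)}.$$
The bracket decreases on $(0,1]$ to the value $8/3$. Hence $\eta\le3/64<0.05$.

*The surplus.* Clearly $s(a)=0$ for $a\ge\nu$. For $a>0$ we have
$$s(a)=F(a)+\Delta\qquad\text{if }\nu-1\le a\le\nu,\tag{5}$$
$$s(a)\ge s(a+1)+s(\nu-1)\qquad\text{if }a\le\nu-1.\tag{6}$$
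Equation (5) follows from (2). For $a\le\nu-1$, (2) gives
$$s(a)-s(a+1)=\eta g(a)-(1+\eta)g(\nu)+1/\mu .$$
This decreases in $a$ and equals $s(\nu-1)$ at $a=\nu-1$, which proves (6).

*The shape of $F$.* Differentiation gives
$$\mu u(u+1)F'(u)=-u^2+(\mu-1)u-\eta\mu.\tag{7}$$

Now let $\nu\le7/6$ and $\mu=7/4$. Let $F_0\le F$ be the function obtained by replacing $\eta$ with $0.04$. By (7), $F_0'$ has the sign of $-u^2+0.75u-0.07$. So the minimum of $F_0$ on $(0,7/6]$ is attained at $u_0=(0.75-\sqrt{0.2825})/2$ or at $7/6$. Direct evaluation gives
$$F_0(u_0)\approx0.092713-0.089790>0,\qquad F_0(7/6)\approx0.024762-0.024521>0 .$$
Thus $F\ge0$ on $(0,\nu]$, and in particular $\Delta\le0$.

Let $n(a)$ be the number of integers $n\ge0$ with $a+n<\nu$. Equations (5) and (6) give $s(a)\ge n(a)\Delta$ by induction on $n(a)$. The definition of $\nu$ gives $\sum_mn(a_m)\le N$. Since $\Delta\le0$, we obtain $\sum_ms(a_m)\ge N\Delta$. ∎

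## Appendix D. Proof of Lemma III.5

Here $\nu/\mu=1-r$, $(\nu+1)/\mu=1+r$ and $g(\nu)=\log\frac{1+r}{1-r}$.

*(i)* We have $\phi(1+r)\le r^2/2-r^3/3+r^4/4$ and $\eta g(\nu)\ge0.08(r+r^3/3)$. Therefore
$$\frac\Delta{r^2}-0.095r\le\frac12-0.455r+\frac{r^2}4-\frac{0.08}r .$$
The right side increases on $(0,0.3]$, and at $r=0.3$ it equals $0.1193\ldots<0.12$.

*(ii)* By (5),
$$s(\nu-x)=\eta\big[g(\nu-x)-g(\nu)\big]+\int_{1-2x}^1\frac{r^2z}{1+rz}\,dz .$$
The first term is at least $\eta x/(\nu(\nu+1))\ge\eta x/\mu^2\ge0.16r^2x$. The second is at least $2r^2x(1-x)/1.3$. Adding them proves (ii).

*(iii)* At $x=\frac14$, parts (ii) and (i) give $s(\nu-\frac14)\ge2r^2(0.16)\ge2\Delta_+$.

At $x=1$, put $a=\nu-1$, so that $r=1/(2a+3)$. By (5) and the definition (1),
$$s(\nu-1)-2\Delta=F(\nu-1)+F(\nu)=\eta\log(1+2/a)+\log(1-r^2)\ge0 .$$
Also
$$s(\nu-1)=\eta\log\frac{\nu^2}{\nu^2-1}-\Big(\log\frac{1+r}{1-r}-2r\Big)\ge\frac{0.16r^2}{(1-r)^2}-\frac{2r^3}{3(1-r^2)}\ge0,$$
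where the last step is $0.24(1+r)\ge r(1-r)$. Hence $s(\nu-1)\ge2\Delta_+$.

At $u=\nu-1$, the concave quadratic in (7) equals $(\nu-1)/2-\eta(\nu+\frac12)$. This is positive because $(\nu-1)/(2\nu+1)\ge1/20>\eta$. So on $[\nu-1,\infty)$ the function $F$ first increases and then decreases. Its minimum on $[\nu-1,\nu-\frac14]$ is therefore at an endpoint, and (5) proves (iii) for $\frac14\le x\le1$.

We now know that $s\ge0$ on $[\nu-1,\nu]$. The case $x>1$ follows from (6) by induction. ∎

## Appendix E. Proof of Lemma III.6

Put $x_m=(\nu-a_m)_+$ and $s_m=s(a_m)=s(\nu-x_m)\ge0$. Then
$$2r<q_m=\frac1{1/2+x_m}\le2 .$$
In particular $Y_{jj}\le2$ and $B_{jj}\le1+r$.

**Step 1: Reduction to one cell.** Order the sensors so that $t_1\le\dots\le t_N$, and put
$$V_j=\phi(B_{jj}),\qquad J_{ij}=\frac{B_{ij}^2}{B_{ii}B_{jj}} .$$
Consider a Gaussian vector with covariance $B$. The variance of its $j$th entry given all earlier entries is at most its variance given only the preceding one. Hence
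$$\det B\le\prod_jB_{jj}\prod_j(1-J_{j,j+1}),$$
which is the tree bound of Chow and Liu [15] for a path. Since $-\log(1-J)\ge J$, it follows that
$$\operatorname{tr}\phi(B)\ge\sum_jV_j+\sum_jJ_{j,j+1}.$$

Each mode is an endpoint of two cells $[m,m+1)$. It therefore suffices to show that a cell holding $k$ sensors satisfies
$$\sum V_j+\sum J_{j,j+1}+\tfrac12(s_m+s_{m+1})\ge k\Delta_+,\tag{8}$$
where the sums run over the sensors, and the consecutive pairs of sensors, in that cell. After a translation and possibly a reflection, these sensors lie in $[0,1]$ and $x_0\ge x_1$.

**Step 2: Two properties of the kernel.** For $0\le t\le1$,
$$\operatorname{sinc}^2t+\operatorname{sinc}^2(1-t)\ge8/\pi^2>0.81.\tag{9}$$
This inequality is familiar from phase estimation [16]. To prove it, put $t=\frac12+v$. The left side equals
$$\frac8{\pi^2}(1+4v^2)\Big(\frac{\cos\pi v}{1-4v^2}\Big)^2 .$$
The product formula for the cosine shows that the last fraction is at least $1-4v^2(\pi^2/8-1)\ge1-v^2$. Finally, $(1+4v^2)(1-2v^2)\ge1$ for $|v|\le\frac12$.

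Next, for $0\le t_i\le t_j\le1$,
$$Y_{ij}\ge\operatorname{sinc}(t_j)\,Y_{ii}.\tag{10}$$
Indeed, on $(0,1)$ the sign of $\operatorname{sinc}(t-m)$ depends only on $m$, and
$$|\operatorname{sinc}(t-m)|=\operatorname{sinc}(t)\,\frac t{|t-m|}.$$
The last factor is nondecreasing in $t$ for every integer $m$. Since $\operatorname{sinc}t_i\le1$, we get
$$|\operatorname{sinc}(t_j-m)|\ge\operatorname{sinc}(t_j)\,|\operatorname{sinc}(t_i-m)| .$$
Multiplying by $q_m|\operatorname{sinc}(t_i-m)|$ and summing over $m$ gives (10). The endpoint cases follow by continuity.

**Step 3: Neighboring sensors.** Define
$$E(w)=\frac{r^2w}{1+r+2w}.$$
For sensors $i<j$ in the cell and $w=\operatorname{sinc}^2t_j$, we claim that
$$V_i+J_{ij}\ge E(w),\qquad\text{and}\qquad J_{ij}\ge E(w)\ \text{ if }Y_{ii}\ge1.\tag{11}$$
Write $y=Y_{ii}$. By (10),
$$J_{ij}\ge\frac{r^2wy^2}{(1+r)(1+r(y-1))}.$$
If $y\ge1$, this is at least $r^2w/(1+r)\ge E(w)$. If $y\le1$, then $V_i\ge r^2(1-y)^2/2$, so
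$$V_i+J_{ij}\ge r^2\Big[\frac{(1-y)^2}2+\frac{wy^2}{1+r}\Big].$$
The minimum of the right side over $y$ is $E(w)$. This proves (11).

**Step 4: Sensors near a weak mode.** Suppose that $0\le x\le\frac14$, $q=1/(\frac12+x)$, $0\le w\le4/\pi^2$, and
$$Y_{jj}\ge(0.81-w)\,q+(0.19+w)\,2r .$$
We claim that
$$V_j+\tfrac12s(\nu-x)+E(w)\ge\Delta_+.\tag{12}$$

The identity $\phi(1+\xi)+\phi(1-c)-c\xi=\phi((1+\xi)(1-c))$ shows that $\phi(1+\xi)\ge c\xi-\phi(1-c)$. Take $c=r/4$ and $\xi=r(Y_{jj}-1)$. Since $\phi(1-c)\le c^2/(2(1-c))<0.034r^2$,
$$V_j/r^2\ge\tfrac14(Y_{jj}-1)-0.034 .$$
Because $q\le2$ and $(1-r)(1.82+r)\le2$,
$$\frac{E(w)}{r^2}\ge\frac w{1.82+r}\ge\frac{(q-2r)w}4 .$$
Also $q=2-4x+8x^2/(1+2x)\ge2-4x+\frac{16}3x^2$. By these bounds and Lemma III.5(ii), the left side of (12), divided by $r^2$, is at least
$$\tfrac14(0.81q+0.38r-1)-0.034+0.84x-0.77x^2\ \ge\ 0.121+0.095r+0.03x+0.31x^2 .$$
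Lemma III.5(i) now gives (12).

**Step 5: Proof of (8).** We assign to each sensor terms worth at least $\Delta_+$, using no term twice. Call a sensor *left* if its position is at most $\frac12$, and *right* otherwise.

If sensors $i$ and $i+1$ are both left, then $\operatorname{sinc}^2t_{i+1}\ge4/\pi^2>0.4$. By (11),
$$V_i+J_{i,i+1}\ge0.19r^2\ge\Delta_+,$$
and these terms pay for sensor $i$. By reflection, if both are right, then $V_{i+1}+J_{i,i+1}$ pays for sensor $i+1$.

Only the last left sensor and the first right sensor, if they exist, are still unpaid. Their $V$ terms, the $J$ term between them, and $s_0/2$ and $s_1/2$ are still unused.

Let $i$ be the first unpaid sensor. There are two cases.

- If $x_0\ge\frac14$, then $s_0/2$ pays for $i$ by Lemma III.5(iii), and $V_i$ stays unused.
- If $x_0<\frac14$, then $q_1\ge q_0>\frac43$. Since every $q_m$ exceeds $2r$, (9) gives $Y_{ii}\ge0.81q_0+0.38r>1$. By (12) with $w=0$, the sum $V_i+s_0/2$ pays for $i$.

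Suppose that a second sensor $j=i+1$ is unpaid. It is a right sensor, so $w=\operatorname{sinc}^2t_j\le4/\pi^2$. In both cases above, (11) shows that the unused part of $V_i+J_{ij}$ is at least $E(w)$.

If $x_1\ge\frac14$, then $s_1/2$ pays for $j$. Otherwise (9) gives $\operatorname{sinc}^2(1-t_j)\ge0.81-w$, and hence
$$Y_{jj}\ge(0.81-w)\,q_1+(0.19+w)\,2r .$$
By (12), the sum $V_j+s_1/2+E(w)$ pays for $j$. This proves (8) and the lemma. ∎
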